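# CONSISTENCY OF LEAST SQUARES AT A SINGLE NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=g_0(X)+\sigma\varepsilon$, $g_0\in\mathscr G$, least squares can be consistent for small $\sigma$ and inconsistent for large $\sigma$. We determine how much earlier it can break down than the best estimator. For fixed designs, the existence of a uniformly consistent estimator at noise level $\tau$ guarantees consistency of least squares at level $\sigma$ if and only if $\sigma\le c(K)\tau$. Here $c(K)$ is an explicit functional of the error law $K$, and the class $\mathscr G$ is arbitrary. The constant equals $1/2$ for normal errors and is smaller for every other law. For i.i.d. designs, a square integrable envelope and errors unbounded on both sides, there is no breakdown level: consistency throughout $\mathscr G$ at one level implies consistency at all levels.

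*AMS subject classifications.* Primary 62G08; secondary 62B10, 60F15.

*Key words and phrases.* Consistency, entropy, Glivenko–Cantelli classes, least squares, noise threshold.

## 1. Introduction.

Suppose that we observe

$$Y_i=g_0(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are i.i.d. with law $K$, mean zero and variance one. We call $\sigma>0$ the *level*. The function $g_0$ belongs to a known class $\mathscr G$, and the least squares estimator $\hat g$ minimizes $S_n(g)=n^{-1}\sum_i(Y_i-g(x_i))^2$ over $\mathscr G$. We assume that a measurable minimizer exists and that $\mathscr G$ is permissible [Pollard (1984)], so that suprema are measurable and near maximizers can be selected measurably.

Let $P_n$ be the empirical measure of the design and $d_n$ the $L^2(P_n)$ distance. Put $\mathscr G_n(R)=\{g\in\mathscr G:d_n(g,g_0)\le R\}$, and let $H_2(\delta,P_n,\cdot)$ be the logarithm of the $\delta$-covering number for $d_n$. The Euclidean norm is written $|\cdot|$.

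The reduction of the sum of squares obtained by moving from $g_0$ along a vector $\theta$ is

$$W(\theta)=\sum_i w(\theta_i,\varepsilon_i),\qquad w(t,e)=2\sigma te-t^2 .$$

Thus $\Delta_n(g):=S_n(g_0)-S_n(g)=W(\theta)/n$ when $\theta_i=g(x_i)-g_0(x_i)$. With $s_n^2=n^{-1}\sum_i\varepsilon_i^2$, the definition of $\hat g$ and the Cauchy–Schwarz inequality give

$$d_n(\hat g,g_0)\le2\sigma s_n,\qquad 0\le\Delta_n(\hat g)\le\min\{\sigma^2s_n^2,\ 2\sigma s_nd_n(\hat g,g_0)\}.\tag{1.1}$$

Van de Geer and Wegkamp (1996) proved, for nonatomic $K$, that $d_n(\hat g,g_0)\to0$ a.s. *for all real* $\sigma$ exactly when $H_2(\delta,P_n,\mathscr G_n(R))=o(n)$ for all $\delta,R>0$. They also showed that the quantifier matters. In their Example 2.1 the errors are random signs, and $\hat g$ is consistent for $\sigma<1/2$ but not for $\sigma=1$.

When least squares breaks down at a finite level, is this the fault of the method or of the problem? We compare it with the following benchmark.

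**DEFINITION 1.1.** Given a fixed design, $\mathscr G$ is *estimable at level* $\tau$ if there are estimators $\tilde g_n$, which may depend on $\mathscr G$, $K$ and $\tau$, such that

$$\sup_{g\in\mathscr G}\mathbb P_{g,\tau}\{d_n(\tilde g_n,g)>\delta\}\to0\quad\text{for all }\delta>0 .$$

Here $\mathbb P_{g,\tau}$ refers to regression function $g$ and level $\tau$.

**DEFINITION 1.2.** Let $\Lambda(s)=\log\mathbb Ee^{s\varepsilon}$, and let $D(t)=\mathrm{KL}(\mathscr L(\varepsilon+t)\,\|\,K)$ be the Kullback–Leibler divergence of a shift. Both take values in $[0,\infty]$. With $1/\infty=0$, set

$$c(K)=\sup_{a>0}\ \inf_{t\ne0}\ \frac{at^2}{2\{\Lambda(at)+D(t)\}} .\tag{1.2}$$

Comparisons of least squares with optimal procedures have mostly concerned rates. Birgé and Massart (1993) showed that minimum contrast estimators can converge too slowly. For convex classes and normal errors, Chatterjee (2014) described the error of $\hat g$ by local Gaussian widths. In the same setting, Prasadan and Neykov (2024, Corollary 2.12) bounded it by the geometric mean of the noise level and the minimax error, up to logarithmic factors. Gaussian widths have also been compared with Bayes and minimax risks integrated over the level; see arXiv:2612.31552 and the work of Pathak and Zhivotovskiy discussed there.

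Thresholds have been studied in particular models. Corinzia, Penna, Szpankowski and Buhmann (2021) treat maximum likelihood for sparse tensors, and Lapidoth (1996) treats least squares decoding of random Gaussian codes under nonnormal noise. We know of no earlier determination, for any error law, of the worst ratio of the two consistency thresholds over all classes.

Section 2 deals with i.i.d. designs. It shows that an example in which $\hat g$ is consistent at every $g_0$, but only for small $\sigma$, requires errors that are bounded on at least one side. Section 3 deals with fixed designs, where thresholds occur even for normal errors. There we prove that the worst ratio is exactly $c(K)$ (Theorem 3.1). For normal errors we also find the largest possible limiting error beyond the threshold (Theorem 3.2).

## 2. The case of a random design.

In this section the design points $X_i$ are i.i.d. with law $P$ and independent of the errors. We write $\|\cdot\|$ for the $L^2(P)$ norm and $G=\sup_{\mathscr G}|g|$ for the envelope.

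**THEOREM 2.1.** *Let $G\in L^2(P)$, and let $\varepsilon$ be unbounded both above and below. For any fixed $\sigma>0$, statements (2.1) and (2.2) are equivalent:*

$$d_n(\hat g,g_0)\to0\ \text{ in probability at level }\sigma,\text{ for every }g_0\in\mathscr G;\tag{2.1}$$

$$\sup_{g\in\mathscr G}\Big|\int g\,d(P_n-P)\Big|\to0\quad\text{a.s.}\tag{2.2}$$

*When they hold, $\hat g$ is strongly consistent at every level.*

**PROOF.** The Glivenko–Cantelli property (2.2) implies strong consistency at every level; see van de Geer (1987), or (1.4) and Theorem 2.1 of van de Geer and Wegkamp (1996). Now assume (2.1). By (1.1) and uniform integrability of $s_n^2$,

$$\varphi_n(g_0):=\mathbb E\sup_{g\in\mathscr G}\Delta_n(g)\to0\quad\text{for every }g_0\in\mathscr G.\tag{2.3}$$

*Total boundedness.* We show that every sequence $(g_k)$ in $\mathscr G$ has an $L^2(P)$-Cauchy subsequence. The argument uses weak limits to produce shattering of the kind found in Talagrand (1987).

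Pass to a subsequence along which $\mathbf 1\{g_k\in J\}$ converges weakly in $L^2(P)$ for each half-open dyadic interval $J$. Denote the limit by $p_J$, and call $J$ *available at $x$* if $p_J(x)>0$. Let $U_{k,m}$ be the set of $x$ at which the dyadic interval of length $2^{-m}$ containing $g_k(x)$ is not available. We have $P\{g_k\in J,\ p_J=0\}\to0$ for each $J$, and $|g_k|\le G$. Hence

$$P(U_{k,m})\to0\quad\text{as }k\to\infty,\text{ for each }m.\tag{2.4}$$

For fixed $J_1,\dots,J_n$, the products $\prod_i\mathbf 1\{g_k(x_i)\in J_i\}$ converge weakly in $L^2(P^n)$ to $\prod_ip_{J_i}(x_i)$, as one sees by testing against product functions. The limit vanishes a.e. on the set where the products vanish for all $k$. There are countably many choices of intervals, so almost surely the following holds:

$(*)$ If available intervals $J_i$ are prescribed at any of the points $X_1,\dots,X_n$, then some $g\in\mathscr G$ satisfies $g(X_i)\in J_i$ at all these points.

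Suppose that the subsequence is not Cauchy in $L^2(P)$. By domination, it is not Cauchy in probability. There must then be two dyadic intervals $J_-<J_+$, at a positive distance $2h$, that are both available on a set $A$ with $P(A)>0$. Indeed, otherwise $|g_k-g_l|\le2^{1-m}$ a.e. outside $U_{k,m}\cup U_{l,m}$ for every $m$, and (2.4) would give the Cauchy property.

Shrinking $A$, choose $B$ such that $G\le B$ on $A$ and $J_\pm\subset[-B,B]$. Let $z$ be the midpoint of the gap between $J_-$ and $J_+$, and choose $M$ with $2\sigma Mh-4B^2\ge1$. Take $g_0=g_k$ and prescribe at $X_i$:

- $J_+$, if $X_i\in A$, $g_k(X_i)\le z$ and $\varepsilon_i>M$;
- $J_-$, if $X_i\in A$, $g_k(X_i)>z$ and $\varepsilon_i<-M$;
- in the remaining cases with $X_i\notin U_{k,m}$, the interval of length $2^{-m}$ containing $g_k(X_i)$.

For the function supplied by $(*)$, the $i$th term of $W$ is at least $1$ in the first two cases. It is at least $-2^{-m}(2\sigma|\varepsilon_i|+1)$ in the third, and it is always at least $-4\sigma|\varepsilon_i|G(X_i)-4G^2(X_i)$. Therefore, for every $n$,

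$$\varphi_n(g_k)\ge P(A)\min_\pm\mathbb P\{\pm\varepsilon>M\}-2^{-m}(2\sigma+1)-4\int_{U_{k,m}}(\sigma G+G^2)\,dP .$$

The right side is positive if first $m$ and then $k$ is large. This contradicts (2.3).

*Small balls.* Now let $M>0$ be arbitrary. Mixing $K$ with its conditional laws given $\pm\varepsilon>M$, we obtain laws $K_\pm$ with means $\pm M$ and bounded densities with respect to $K$. For small $q>0$ we can write
$$K=qK_++qK_-+(1-2q)K_0,$$
where $K_0$ is a law with mean zero. We may therefore assume that there are i.i.d. pairs $(\xi_i,\varepsilon_i)$, independent of the design, with

$$\xi_i\in\{-1,0,1\},\qquad\mathbb P\{\xi_i=\pm1\}=q,\qquad\mathbb E(\varepsilon_i\mid\xi_i)=M\xi_i .$$

Fix $g_0$ and let $\mathscr B=\{g\in\mathscr G:\|g-g_0\|^2\le q\}$. Choose $g^*\in\mathscr B$ to maximize $\sum_i\xi_i(g-g_0)(X_i)$ up to an arbitrarily small error, as a function of the $\xi_i$ and of those $X_i$ with $\xi_i\ne0$. Given the $\xi_i$, the other design points are independent of $g^*$. So $\mathbb Ed_n^2(g^*,g_0)\le8q\|G\|^2+q$, and $\mathbb E\Delta_n(g^*)\le\varphi_n(g_0)$ yields

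$$2\sigma M\,\mathbb E\sup_{g\in\mathscr B}\frac1n\sum_i\xi_i(g-g_0)(X_i)\le\varphi_n(g_0)+q(8\|G\|^2+1).$$

Each $\xi_i$ is distributed as a random sign times an independent Bernoulli variable with mean $2q$. By Jensen's inequality, the expectation on the left is at least $2q\rho_n$, where $\rho_n$ is the same expectation with random signs in place of the $\xi_i$.

Put $Z_n=\sup_{\mathscr B}|\int(g-g_0)\,d(P_n-P)|$. Symmetrization and $g_0\in\mathscr B$ give $\mathbb EZ_n\le4\rho_n$. Hence

$$\limsup_n\mathbb EZ_n\le\frac{8\|G\|^2+1}{\sigma M}.\tag{2.5}$$

Replacing $X_i$ by $X_i'$ changes $Z_n$ by at most $2\{G(X_i)+G(X_i')\}/n$. Thus $\operatorname{Var}Z_n=O(1/n)$ by the Efron–Stein inequality. Finitely many balls $\mathscr B$ cover $\mathscr G$, and the law of large numbers applies to their centers. So the bound (2.5) also holds for the expected supremum in (2.2).

Letting $M\to\infty$ gives convergence in mean. Almost sure convergence follows from the reverse submartingale property [van der Vaart and Wellner (1996), Lemma 2.4.5]. □

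**EXAMPLE 2.1.** The theorem fails for every error law that it excludes. Let $P$ be uniform on $[0,1]$, and let $\mathscr G$ consist of the indicators of finite sets, so that (2.2) fails. If $\varepsilon\le b$ a.s. and $\sigma b<1/2$, then $\hat g(X_i)=g_0(X_i)=0$ a.s., whatever $g_0$ is. For errors bounded below, use $-\mathscr G$.

A single $g_0$ would not suffice either. For the class $\{0\}\cup(1+\mathscr G)$, with $g_0=0$, $\sigma<1/2$ and any $K$, (1.1) shows that $\hat g=0$ eventually.

## 3. Main result.

From now on the design is deterministic, and no envelope is assumed.

**THEOREM 3.1.** *For any error law $K$ and any $\sigma,\tau>0$, statements (3.1) and (3.2) are equivalent:*

$$\begin{gathered}\text{for every design, every class }\mathscr G\text{ estimable at level }\tau\text{ and every }g_0\in\mathscr G,\\ d_n(\hat g,g_0)\to0\ \text{ a.s. at level }\sigma;\end{gathered}\tag{3.1}$$

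$$\sigma\le c(K)\,\tau.\tag{3.2}$$

*If (3.2) fails, then every design with distinct points carries a uniformly bounded class, estimable at level $\tau$ and containing $g_0=0$, for which $d_n(\hat g,g_0)$ converges a.s. at level $\sigma$ to a positive constant.*

**PROOF.** We first describe the plan. A consistent estimator assigns disjoint parts of the sample space to well separated functions. This bounds a weighted count of such functions, and (3.2) says that the weights dominate the Chernoff bounds for least squares. Weighted counts are used in this way by Barron and Cover (1991). Hązła, Samorodnitsky and Sberlo (2021) use a count of codewords to pass from decoding on one binary channel to decoding on another.

For the converse, convex duality produces a signal that is detected more easily at level $\tau$ than it is imitated by noise at level $\sigma$ would suggest: many copies of it can be told apart, yet noise imitates one of them. We turn it into a class with the pulse position codes of Verdú (1990) and the concatenation of Forney (1966).

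Dividing the data by $\tau$, we assume $\tau=1$.

*Reformulation of* (3.2). Suppose $c(K)>0$. Then $\Lambda$ is finite and hence continuous, so the infimum in (1.2) is upper semicontinuous in $a$. It is at most $a/\{2D(1)\}$. Letting $t\to0$ shows that it is also at most $1/a$. The supremum is therefore attained. Substituting $a=2\sigma\beta$, we see that for any $K$, (3.2) holds if and only if there is a $\beta>0$ with

$$\mathbb E\exp\{\beta w(t,\varepsilon)\}\le\exp\{-D(t)\}\quad\text{for all }t.\tag{3.3}$$

We shall twice use the data processing inequality in the form

$$\log\frac1{\nu(A)}\le\frac{\mathrm{KL}(\mu\|\nu)+\log2}{\mu(A)},\tag{3.4}$$

valid for probability measures $\mu,\nu$ and events $A$ with $\mu(A)>0$.

***First part (sufficiency): (3.2) implies (3.1).*** Inequality (3.3) reads $\Lambda(2\sigma\beta t)+D(t)\le\beta t^2$. Both terms on the left are nonnegative. Thus $D(t)\le\beta t^2$ and $\varepsilon$ is sub-Gaussian.

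Choose $\delta_n\downarrow0$ with $\sup_g\mathbb P_{g,1}\{d_n(\tilde g_n,g)>\delta_n\}\to0$. Put $R=3\sigma$, fix $0<r<R$, and consider the shell

$$\mathscr S_n=\{(g(x_i)-g_0(x_i))_{i\le n}:\ g\in\mathscr G,\ r\le d_n(g,g_0)\le R\}.$$

Let $T_n$ be a maximal subset of $\mathscr S_n$ whose points are more than $2\delta_n\sqrt n$ apart.

*A weighted count.* Let $\mu_\theta$ be the law of $\theta+(\varepsilon_1,\dots,\varepsilon_n)$, and let
$$B_n=\{y\in\mathbb R^n:|y|^2\ge n(1+r^2/2)\}.$$
Since $\varepsilon^2$ has an exponential moment, $\mu_0(B_n)\le e^{-3\kappa n}$ for some $\kappa>0$. On the other hand, $\mu_\theta(B_n)\to1$ uniformly over $\mathscr S_n$, because $s_n\to1$ and $\sum_i\theta_i\varepsilon_i$ has variance at most $nR^2$.

For $\theta\in T_n$, let $A_\theta$ be the set of $y\in B_n$ for which $\tilde g_n$, computed from the data $g_0(x_i)+y_i$, is within $d_n$-distance $\delta_n$ of $g_0+\theta$. These sets are disjoint, and $\mu_\theta(A_\theta)\to1$ uniformly. Moreover,
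$$\mathrm{KL}(\mu_\theta\|\mu_0)=\sum_iD(\theta_i)\le\beta R^2n.$$
By (3.4), for large $n$ and all $\theta\in T_n$ we have $\mu_0(A_\theta)\ge\exp\{-\sum_iD(\theta_i)-\kappa n\}$. Summing over $\theta$ gives

$$\sum_{\theta\in T_n}\exp\Big\{-\sum_iD(\theta_i)\Big\}\le e^{\kappa n}\mu_0(B_n)\le e^{-2\kappa n}.\tag{3.5}$$

*Exponential bound.* By Markov's inequality, (3.3) and (3.5),

$$\mathbb P\Big\{\max_{\theta\in T_n}W(\theta)\ge-\frac{\kappa n}\beta\Big\}\le e^{\kappa n}\sum_{\theta\in T_n}\mathbb Ee^{\beta W(\theta)}\le e^{-\kappa n}.$$

Each $\theta'\in\mathscr S_n$ lies within $2\delta_n\sqrt n$ of some $\theta\in T_n$, and then $|W(\theta')-W(\theta)|\le4n\delta_n(\sigma s_n+R)$. By the Borel–Cantelli lemma, almost surely $W<0$ throughout $\mathscr S_n$ for large $n$.

By (1.1), $\Delta_n(\hat g)\ge0$ and eventually $d_n(\hat g,g_0)\le R$. Hence eventually $d_n(\hat g,g_0)<r$. As $r$ was arbitrary, (3.1) follows.

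***Second part (necessity): (3.1) implies (3.2).*** Assume that (3.3) fails for every $\beta>0$.

*Separation.* Let $\mathscr Q$ be the set of laws with bounded density with respect to $K$. Let $V$ be the set of $(u,v)\in\mathbb R^2$ such that, for some $t\neq0$ and $Q\in\mathscr Q$,

$$u\le\int w(t,e)\,dQ(e),\qquad v\le D(t)-\mathrm{KL}(Q\|K).$$

Taking $Q=K$ shows that $V$ contains a point with $v>0$. It also contains a point with $u>0$: take $t>0$ small and condition $K$ on $w(t,\varepsilon)>0$.

Suppose that the convex hull of $V$ misses $(0,\infty)^2$. Then some nonzero linear form with nonnegative coefficients is nonpositive on $V$. The two points just found force both coefficients to be positive. So for some $\beta>0$,

$$\int\beta w(t,e)\,dQ(e)-\mathrm{KL}(Q\|K)\le-D(t)\quad\text{for all }t\ne0,\ Q\in\mathscr Q .$$

Take $dQ/dK$ proportional to $\exp\{\beta w(t,e)\}\mathbf 1\{|e|\le b\}$ and let $b\to\infty$. This yields (3.3), contrary to our assumption.

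Some convex combination of points of $V$ therefore lies in $(0,\infty)^2$, and its weights may be taken rational. Allowing repetitions, we obtain nonzero $t_1,\dots,t_k$, laws $Q_1,\dots,Q_k\in\mathscr Q$ and numbers $\gamma,\rho,\rho'>0$ with

$$\sum_{j=1}^k\int w(t_j,e)\,dQ_j(e)>\gamma,\qquad\sum_{j=1}^k\mathrm{KL}(Q_j\|K)<\rho<\rho'<\sum_{j=1}^kD(t_j).\tag{3.6}$$

*Pulses.* Let $z\in\mathbb R^{k\ell}$ consist of $\ell$ copies of $(t_1,\dots,t_k)$, and put $N=\lceil e^{\rho\ell}\rceil\ge2$. A *block* consists of $N$ segments of length $k\ell$, so it has length $m=Nk\ell$. For $1\le j\le N$, let $z^j\in\mathbb R^m$ equal $z$ on segment $j$ and zero elsewhere. Put $z^0=0$. Below, $\boldsymbol\varepsilon$ denotes an error vector of the appropriate length.

Stein's lemma states that if $\rho'<\mathrm{KL}(\mu\|\nu)\le\infty$, then there are sets $E_\ell$ with $\mu^\ell(E_\ell)\to1$ and $\nu^\ell(E_\ell)\le e^{-\rho'\ell}$. [See Cover and Thomas (2006), Section 11.8; the general case follows by passing to a finite partition.] By (3.6), we obtain sets with $\mathbb P\{z+\boldsymbol\varepsilon\in E_\ell\}\to1$ and $\mathbb P\{\boldsymbol\varepsilon\in E_\ell\}\le e^{-\rho'\ell}$.

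Read a block by reporting the first segment whose data lie in $E_\ell$, or $0$ if there is none. At level $1$, each of $z^0,\dots,z^N$ is misread with probability at most

$$\alpha:=\mathbb P\{z+\boldsymbol\varepsilon\notin E_\ell\}+Ne^{-\rho'\ell},$$

and $\alpha\to0$ as $\ell\to\infty$.

Next consider pure noise at level $\sigma$. The variables $W_j=W(z^j)$, $1\le j\le N$, are i.i.d., with $\mathbb EW_1^2=O(\ell^2)$. If the errors in the first segment had law $(Q_1\times\dots\times Q_k)^\ell$, then $W_1>\gamma\ell$ would hold with probability tending to one. So (3.4) gives, under the true law,

$$\mathbb P\{W_1>\gamma\ell\}\ge\exp\Big\{-\ell\sum_j\mathrm{KL}(Q_j\|K)-o(\ell)\Big\}.$$

By (3.6), $N$ times this probability tends to infinity. Hence $\mathbb P\{\max_jW_j>\gamma\ell\}\to1$. On the complementary event, use $\max_jW_j\ge W_1$ and the Cauchy–Schwarz inequality to get

$$M:=\mathbb E\max_jW_j\ge\gamma\ell-o(\ell).$$

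Let $J$ be the index of the maximum, with ties broken uniformly at random. By symmetry $\mathbb E(W_j\mid J=j)=M$, while for $j'\ne j$,

$$\mathbb E(W_{j'}\mid J=j)=M':=\frac{N\,\mathbb EW_1-M}{N-1}.$$

For large $\ell$ we have $-M-2|\mathbb EW_1|\le M'\le M$, and $\mathbb EW_1=O(\ell)$. We can therefore fix $\ell$, once and for all, so that

$$\alpha<1/8,\qquad(1-4\alpha)M+4\alpha M'>0.\tag{3.7}$$

*Words.* For $L\ge1$, let $C_L$ be a maximal subset of $\{1,\dots,N\}^L$ in which all Hamming distances exceed $4\alpha L$. Let $\Theta_L\subset\mathbb R^{mL}$ consist of $0$ and the vectors $(z^{c_1},\dots,z^{c_L})$ with $c\in C_L$. We claim that, as $L\to\infty$:

**(A)** $\Theta_L$ is finite and contains $0$, and its other elements satisfy $|\theta|^2=mLr_L^2$, where $r_L\to r>0$.

**(B)** An element $\theta\in\Theta_L$ can be identified from $\theta+\boldsymbol\varepsilon$ with maximal error probability $\eta_L\to0$.

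**(C)** $\mathbb P\{\max_{\theta\in\Theta_L}W(\theta)>0\}\to1$.

Property (A) holds with $r_L^2=|z|^2/m$.

For (B), read each block and choose the nearest word in $C_L\cup\{(0,\dots,0)\}$. Distances in this set exceed $4\alpha L$. An error therefore requires more than $2\alpha L$ misread blocks, and Hoeffding's inequality gives $\eta_L\le\exp(-2\alpha^2L)$.

For (C), let $J_1,\dots,J_L$ be the maximizing indices in the $L$ blocks. By maximality of $C_L$, some word $c\in C_L$ differs from $(J_1,\dots,J_L)$ in at most $4\alpha L$ places. Choose it as a function of these indices only. Conditionally on the indices, the blocks are independent. So $W(z^{c_1},\dots,z^{c_L})$ has conditional mean at least $L\{(1-4\alpha)M+4\alpha M'\}$ and conditional variance at most $LN\,\mathbb EW_1^2$. Now (3.7) and Chebyshev's inequality give (C).

*Construction of the class.* This step uses only (A)–(C). Cut the design into consecutive groups of sizes $m,2m,3m,\dots$. Let $\mathscr G$ consist of all functions that vanish off the design and whose values on the $L$th group form an element of $\Theta_L$, for every $L$.

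The first $n$ points contain $L(n)$ complete groups, where $n\sim mL(n)^2/2$. By (A), the incomplete group contributes $O(L(n)/n)=o(1)$ to any squared distance within $\mathscr G$. Applying (B) on each complete group gives an estimator with

$$\sup_{g\in\mathscr G}\mathbb E_{g,1}d_n^2(\tilde g_n,g)\le\frac1n\sum_{L\le L(n)}4mLr_L^2\eta_L+o(1)\to0 .$$

So $\mathscr G$ is estimable at level $1$.

Let $g_0=0$. Since $\mathscr G$ is a product, $\hat g$ minimizes the sum of squares on each group separately. It is nonzero on the $L$th complete group whenever the event in (C) occurs for that group. The indicators $I_L$ of these events are independent, and $\mathbb EI_L\to1$. Since $\sum_LL^2/L^4<\infty$, Kolmogorov's strong law gives $n^{-1}\sum_{L\le L(n)}mLI_L\to1$ a.s. With (A), we conclude that

$$d_n^2(\hat g,g_0)\to r^2>0\quad\text{a.s.}\tag{3.8}$$

For the sets $\Theta_L$ built above, all functions in $\mathscr G$ take values in $\{0,t_1,\dots,t_k\}$. This completes the proof. □

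The constant singles out the normal law.

**COROLLARY 3.1.** (i) *We have $c(K)>0$ if and only if there are finite $A,B$ with $\Lambda(s)\le As^2/2$ and $D(t)\le Bt^2/2$ for all $s,t$. In that case*

$$\frac1{2\sqrt{AB}}\le c(K)\le\frac1{2\sqrt I},\qquad I=\limsup_{t\to0}\frac{2D(t)}{t^2}.$$

(ii) *Always $c(K)\le1/2$, with equality if and only if $K=\mathscr N(0,1)$.*

**PROOF.** The necessity of the quadratic bounds is immediate from (1.2). When they hold, the infimum in (1.2) is at least $a/(Aa^2+B)$. Letting $t\to0$ shows that it is at most $a/(a^2+I)$. Maximizing over $a$ gives (i).

The variational formula for the divergence gives $D(t)\ge st-\Lambda(s)$ for all $s$. The choice $s=at$ shows that $c(K)\le1/2$. For the normal law $A=B=1$, so equality holds.

Conversely, let $c(K)=1/2$ and let $a$ attain the supremum in (1.2). Then $D(t)=at^2-\Lambda(at)$, so $s=at$ maximizes $st-\Lambda(s)$. Hence $\Lambda'(at)=t$ for all $t$. Thus $\Lambda$ is quadratic and $K$ is normal. □

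**REMARK 3.1.** For regular laws, $I$ is the Fisher information. The constant vanishes for Laplace, logistic and Student errors, which are not sub-Gaussian. It also vanishes for bounded errors, since then $D(t)=\infty$ for $t\ne0$. For these laws, no reduction of the noise by a fixed factor makes up for the use of least squares. If $\varepsilon=p\zeta+\sqrt{1-p^2}\,Z$, with $0<p<1$, a random sign $\zeta$ and an independent standard normal $Z$, one may take $A=1$ and $B=1/(1-p^2)$. Then $\frac12\sqrt{1-p^2}\le c(K)<\frac12$.

**REMARK 3.2.** For normal errors, a factor two is familiar from the exact recovery of at most one spike of known height, where least squares thresholds at half the height. Theorem 3.1 shows that no class loses more. It also shows that Theorem 2.1 has no analogue for fixed designs. The bounded classes constructed above give consistency at every $g_0$ for levels up to $\tau/2$, and inconsistency at a higher level.

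**REMARK 3.3.** For normal errors, a different criterion cannot improve the factor. Let $\psi$ be continuous, nonconstant and of polynomial growth, and minimize $\sum_i\psi(Y_i-g(x_i))$ instead. This replaces $w$ by $w(t,e)=\psi(\sigma e)-\psi(\sigma e-t)$.

Take $\tau=1$, let $f_t$ be the $\mathscr N(t,\sigma^2)$ density, and put $h(y)=\beta\{\psi(y)-\psi(y-t)\}$. If (3.3) holds at $t$ and $-t$, the Cauchy–Schwarz inequality gives

$$e^{-t^2}\ge\int e^hf_0\int e^{-h}f_t\ge\Big(\int\sqrt{f_0f_t}\Big)^2=e^{-t^2/(4\sigma^2)} .$$

So for $\sigma>1/2$, (3.3) fails for every $\beta$. The second part of the proof used only this failure and the following facts: $w(0,\cdot)=0$, each $w(t,\cdot)$ is continuous and square integrable, and $\mathbb P\{w(t,\varepsilon)>0\}>0$ for some $t$. Hence, for each $\sigma>\tau/2$, this estimator too is inconsistent on some bounded class that is estimable at level $\tau$.

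Finally, for normal errors we give the entropy condition that belongs to a single level, and the exact size of the error beyond the threshold.

**THEOREM 3.2.** *Let $K=\mathscr N(0,1)$ and $g_0\in\mathscr G$. If $\mathscr G$ is estimable at level $\tau$, then*

$$\limsup_n\frac1nH_2(\delta,P_n,\mathscr G_n(R))\le\frac12\log\Big(1+\frac{R^2}{\tau^2}\Big)\quad\text{for all }\delta,R>0.\tag{3.9}$$

*Condition (3.9) implies, at every level $\sigma$,*

$$\limsup_nd_n^2(\hat g,g_0)\le(4\sigma^2-\tau^2)_+\quad\text{a.s.}\tag{3.10}$$

*For each $\sigma>\tau/2$ and each design with distinct points, there is a class, estimable at level $\tau$ and containing $g_0=0$, for which $d_n^2(\hat g,g_0)\to4\sigma^2-\tau^2$ a.s.*

In particular, the maximum likelihood estimator can have limiting squared error $3\sigma^2$ at a level where uniformly consistent estimation is possible, and the constant $3$ cannot be increased. Requiring (3.9) for all $\tau$ gives back the entropy condition of van de Geer and Wegkamp.

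**PROOF.** Take $\tau=1$. Let $T$ be a maximal subset of $\mathscr G_n(R)$ with distances exceeding $\delta$. Estimability allows us to identify an element of $T$ with uniformly vanishing error probability. Fano's inequality and the capacity bound for the Gaussian channel [Cover and Thomas (2006), Section 9.2] give
$$(1-o(1))\log|T|\le\frac n2\log(1+R^2)+\log2.$$
Since $T$ is a $\delta$-net, (3.9) follows.

Let $p_n(u)$ be the probability that a uniform direction in $\mathbb R^n$ has cosine greater than $u$ with a fixed nonzero vector. For $0<u<1$ [Shannon (1959)],

$$n^{-1}\log p_n(u)\to\tfrac12\log(1-u^2).\tag{3.11}$$

Assume (3.9) and let $R/\sqrt{1+R^2}<u<1$, so that $(1+R^2)(1-u^2)<1$. A union bound over a $\delta$-net in $\mathscr G_n(R)$ and the Borel–Cantelli lemma show that, almost surely for large $n$,

$$\sup_{g\in\mathscr G_n(R)}\frac1n\sum_i\varepsilon_i(g-g_0)(x_i)\le s_n(uR+\delta).$$

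Apply this to all rational $R,u,\delta$, and recall that $\Delta_n(\hat g)\ge0$. Almost surely, every limit point $r$ of the bounded sequence $d_n(\hat g,g_0)$ satisfies $r^2\le2\sigma R^2/\sqrt{1+R^2}$ for all rational $R>r$. Hence $r=0$ or $1+r^2\le4\sigma^2$, which is (3.10).

*Attainment.* We adapt Shannon's random spherical codes. Fix $r>0$ with $r^2<4\sigma^2-1$, and choose

$$\frac r{2\sigma}<u_1<u_2<\frac r{\sqrt{1+r^2}} .$$

By (3.11) there are integers $N_L$ with $N_Lp_L(u_1)\to\infty$ and $N_Lp_L(u_2)\to0$. Draw $N_L$ independent uniform points on the sphere of radius $r\sqrt L$ in $\mathbb R^L$. Decode an observation as the first point having cosine greater than $u_2$ with it, or as $0$ if there is none.

The cosine between a point $\theta$ and $\theta+\boldsymbol\varepsilon$ tends to $r/\sqrt{1+r^2}$ in probability, and the other points are independent of this observation. Averaged over the draw, the error probability under each point, and under $0$, is therefore at most some positive $e_L\to0$. Delete the points whose error probability, given the draw, exceeds $\sqrt{e_L}$. The expected number deleted is at most $N_L\sqrt{e_L}$.

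Take a fresh noise vector. The number of drawn points having cosine greater than $u_1$ with it is binomial with mean $N_Lp_L(u_1)\to\infty$. The expected number of deleted points among them is at most $N_Lp_L(u_1)\sqrt{e_L}$. So with probability tending to one, at least one of them survives and satisfies
$$W(\theta)\ge L(2\sigma u_1rs_L-r^2)>0.$$

By Markov's inequality, we can fix the draws so that the conditional probability of this event tends to one and the error probability under $0$ tends to zero. Let $\Theta_L$ consist of $0$ and the survivors, and let the decoder report $0$ in place of a deleted point. Then (A)–(C) hold with $m=1$.

By a diagonal argument, they still hold if $r$ is replaced by $r_L$ increasing sufficiently slowly to $\sqrt{4\sigma^2-1}$. The construction leading to (3.8) now gives the required class. □
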